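\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,parskip,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\def\P{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\FCP}{\operatorname{FCP}}
\newcommand{\FCR}{\operatorname{FCR}}

\title{Short and valid confidence intervals for sparse multivariate regression\\ beyond the square-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals in multivariate regression with $p$ covariates, $q$ correlated responses, at most $s$ effects per response, and an unknown design covariance. Intervals of length $n^{-1/2}$ that cover each effect individually are known to require $s\lesssim\sqrt n/\log p$. We show that this barrier can be passed when coverage is averaged over the reported effects, with no condition on signal strength. Write $L=\log(npq)$. If $r\le s$ effects are reported per response, a new choice of de-biasing weights controls the false coverage rate with intervals of length $n^{-1/2}+sL/(n\sqrt r)$, and we prove a matching lower bound for large $p$. For $r\asymp s$, nominal intervals are valid up to $s=o(n/L^2)$. A semidefinite program reaches $s=o(n^{2/3}/L)$ in polynomial time, and a matching low-degree lower bound indicates that this gap is computational. Under the same conditions, a vanishing fraction of the sample suffices to check the coverage of arbitrary intervals, such as those of the Bayesian bootstrap. The resulting procedure is uniformly valid and, when the support and the residual precision matrix can be learned, is as short as an oracle that knows both.
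\end{abstract}

\section{Introduction}

Consider $n$ independent observations $(\bx_i,\by_i)\in\R^p\times\R^q$ that follow the regression model
\begin{equation}\label{eq:model}
\by\mid\bx\sim\N(B_0^\top\bx,\Omega_0^{-1}).
\end{equation}
The entries $\beta_{j,k}$ of $B_0$ are the effects of the covariates on the responses, and the entries $\omega_{k,k'}$ of $\Omega_0$ describe the dependence left among the responses. Both $p$ and $q$ may be much larger than $n$, but each response depends on at most $s$ covariates.

\citet{SD} compared two ways of attaching intervals to the multivariate spike-and-slab LASSO (mSSL) estimate of $B_0$. They justified de-biased intervals when $X^\top X/n$ has an approximate inverse in operator norm, which forces $p\le n$. Bayesian bootstrap intervals were several times shorter in their simulations and covered well on average over entries, but came with no guarantee. This raises the question of whether intervals in high dimensions can be both short and valid.

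Two known results suggest that they cannot. When the design covariance is unknown, no valid interval has length $n^{-1/2}$ once $s\gg\sqrt n/\log p$ \citep{CG}. Moreover, valid intervals built around sparse estimators are necessarily long \citep{Pot}. Both results concern the coverage of each entry separately. An analyst who reports many effects may only need most of the reported intervals to be correct. We determine what can be achieved under that requirement.

Let $L=\log(npq)$. We first construct a de-biased estimator whose bias is negligible at all but about $(sL)^2/n$ entries of each column, provided that $sL^2=o(n)$ (Theorem~\ref{thm:few}). The classical condition $sL=o(\sqrt n)$ is the case of no exceptions. The exceptions are harmless whenever the number $r$ of reported effects per response is much larger than their number. Theorem~\ref{thm:fcr} gives the following sufficient conditions for nominal intervals, of at most the usual de-biased length, to be valid. None needs a minimum signal size or any sparsity of the inverse design covariance.
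\begin{center}
\begin{tabular}{lll}
\hline
Guarantee & Condition & When $r\asymp s$\\ \hline
Every entry (known) & $sL=o(n^{1/2})$ & $s=o(n^{1/2}/L)$\\
On average, polynomial time ($r\ge L$) & $sL=o(n^{1/2}(rL)^{1/4})$ & $s=o(n^{2/3}/L)$\\
On average & $sL=o(n^{1/2}r^{1/2})$ & $s=o(n/L^2)$\\ \hline
\end{tabular}
\end{center}
Theorem~\ref{thm:lower} shows that the last row is sharp in order, and Theorem~\ref{thm:lowdeg} matches the middle row in the low-degree framework. Finally, Theorem~\ref{thm:calib} shows that under the same conditions, as the number of reported effects grows, one can select the shortest valid set of intervals from arbitrary candidates. In particular one can attain the length of generalized least squares on the true support, which exploits the correlation between responses that de-biasing ignores.

Section~\ref{sec:background} defines the coverage criterion and reviews earlier work. Section~\ref{sec:theory} contains the upper and lower bounds, including intervals for $\Omega_0$. Section~\ref{sec:calib} treats the calibration of short intervals, and Section~\ref{sec:discussion} discusses limitations.

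\section{Background}\label{sec:background}

\subsection{The false coverage rate}

A procedure reports a set $\cS$ of entries $a=(j,k)$ and an interval $I_a$ for each. Following \citet{BY}, its false coverage proportion and false coverage rate are
\[
\FCP=\frac{\#\{a\in\cS:\beta_a\notin I_a\}}{\max\{|\cS|,1\}},\qquad \FCR=\E[\FCP].
\]
We average over the reported entries because an average over all $pq$ entries is uninformative when $s\ll p$: the intervals $\{0\}$ would pass. Put $S_k=\{j:(j,k)\in\cS\}$. For $1\le r\le s$, we call $\cS$ \emph{$r$-rich} if
\[
|\cS|\ge r\cdot\#\{k:S_k\ne\emptyset\}.
\]
Every set is $1$-rich, and the empty set is $r$-rich for every $r$. Richness restricts what is reported and places no restriction on $B_0$.

\subsection{De-biasing \& uncertainty quantification}

De-biasing was introduced by \citet{ZZ}, \citet{vdG} and \citet{JM14}. It corrects a sparse estimate with an approximate inverse of the Gram matrix. The approximation error is usually measured entrywise, which leaves a bias of order $s\log p/n$ in every coordinate. \citet{CG} proved that no method improves on this for a given coordinate, and \citet{Ren} proved the analogous result for precision matrices. Larger $s$ can be handled if the design covariance is known or has a sparse inverse \citep{JM18,BZ}, or if most signals are strong \citep{Li}.

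Average coverage has been studied for the de-biased LASSO with known design covariance \citep{CMW}, for shrinkage intervals calibrated by moments \citep{AKP}, and for the relaxed LASSO \citep{HB}. The mSSL is due to \citet{DRG}, and the bootstrap schemes applied to it by \citet{SD} descend from \citet{NR} and \citet{NieR}.

Our starting point is the operator-norm condition of \citet{SD}. It cannot hold when $p>n$, but it can hold on all small submatrices, and in that form it still limits the \emph{total} bias over a set of coordinates. The submatrix condition is known in compressed sensing as restricted biorthogonality \citep{LBJ}. \citet{MZ} used operator norms of blocks for inference under group sparsity. From \citet{JM14} we take the idea of finding weights by a convex program for which the unknown inverse covariance is feasible.

\section{Asymptotic theory}\label{sec:theory}

Fix a level $\alpha\in(0,1/2)$ and a known constant $\kappa>1$. We work under the following assumptions.
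\begin{description}
\item[A1] The covariates are $\N(0,\Phi)$, and all eigenvalues of $\Phi$ and $\Omega_0$ lie in $[\kappa^{-1},\kappa]$.
\item[A2] Each column of $B_0$ has at most $s$ non-zero entries, where $1\le s\le p$.
\item[A3] Dimensionality: $\epsilon_n^2:=sL/n\le c_0$ for a sufficiently small constant $c_0$.
\end{description}
The matrices $\Phi$ and $\Omega_0$ are unknown and may be dense, as may their inverses. The non-zero effects may have any size.

Let $X$ and $Y$ be the data matrices and $E=Y-XB_0$. A single subscript on a matrix denotes a column. Write $\Theta=\Phi^{-1}$, $\Sigma=\Omega_0^{-1}$ and $\sigma_k^2=\Sigma_{k,k}$, and let $z_u$ be the upper $u$-quantile of $\N(0,1)$. For a vector $h$ and a matrix $M$, put
\[
\|h\|_{(t)}=\max_{|S|\le t}\|h_S\|_2,\qquad \|M\|_{(t)}=\max_{|S|,|T|\le t}\|M_{S,T}\|_2,
\]
where $\|M\|_2$ is the operator norm. Let $\|M\|_{\max}$ be the largest absolute entry. The constants $c_0,c,C,A$ depend only on $\kappa$ and $\alpha$, and $c,C$ may change from line to line. We fix $A$ large and then $c_0$ small. ``With high probability'' (w.h.p.) means with probability at least $1-Ce^{-2L}$, uniformly under A1--A3. Our upper bounds remain true if $L$ is replaced by a larger number for which A3 holds.

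\subsection{De-biasing beyond the square-root barrier}

Let $\hat B_k$ minimize $\|Y_k-X\beta\|_2^2/(2n)+\lambda\|\beta\|_1$ with $\lambda=A\sqrt{L/n}$, and let $\hat\sigma_k^2=\|Y_k-X\hat B_k\|_2^2/n$. Any other pilot estimator that satisfies Lemma~\ref{lem:pilot} below may be used instead. For $a=(j,k)$ and a weight vector $v_a\in\R^n$, define
\[
\tilde\beta_a=\hat\beta_a+v_a^\top(Y_k-X\hat B_k).
\]
With $h_k=\hat B_k-B_{0,k}$ and $e_j$ the $j$th basis vector, we have
\begin{equation}\label{eq:decomp}
\sqrt n(\tilde\beta_a-\beta_a)=W_a+\Delta_a,\qquad W_a=\sqrt n\,v_a^\top E_k,\qquad \Delta_a=-\sqrt n\,(X^\top v_a-e_j)^\top h_k.
\end{equation}
The weight $v_{j,k}$ is the column $V_j$ of a matrix $V$ that solves one of two convex programs. If the program is infeasible, we set $V=0$. The first asks for $V\in\R^{n\times p}$ with
\begin{equation}\tag{P1}\label{P1}
\|V^\top X-I_p\|_{(t)}\le A\sqrt{tL/n},\qquad n\|V^\top V\|_{(t)}\le A\qquad\text{for all integers }1\le t\le n/L.
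\end{equation}

\begin{theorem}[Normality of all but a few entries]\label{thm:few}
Assume A1--A3, and let $V$ be any solution of \eqref{P1} chosen as a function of $X$. Given $X$, the matrix $W$ in \eqref{eq:decomp} is centered Gaussian, and $W_{j,k}$ has variance $n\sigma_k^2\|V_j\|_2^2$. With high probability, \eqref{P1} is feasible, all these variances lie in $[c,C]$, and
\[
\max_k\|\Delta_k\|_{(s)}^2\le C\,\frac{(sL)^2}{n}.
\]
On this event, for every $\eta>0$ with $\eta^2>CsL^2/n$, each column of $\Delta$ has at most $C(sL)^2/(n\eta^2)$ entries of absolute value above $\eta$.
\end{theorem}

Program \eqref{P1} has exponentially many constraints. For a given set $S$ of covariates there is a tractable substitute. Let $I_S$ consist of the rows of $I_p$ indexed by $S$. We ask for $V\in\R^{n\times|S|}$, with columns indexed by $S$, and a symmetric $U\in\R^{p\times p}$ such that $M=V^\top X-I_S$ satisfies
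\begin{equation}\tag{P2}\label{P2}
nM^\top M\preceq A|S|\,I_p+U,\qquad \|U\|_{\max}\le A\big(\sqrt{|S|L}+L\big),\qquad n\|V^\top V\|_2\le A.
\end{equation}
By Schur complements, this is a semidefinite program of polynomial size. The matrix $U$ plays the role of the dual variable in the relaxation of sparse eigenvalues by \citet{dA}. Neither program requires knowledge of $s$. Their biases are governed by
\[
b_1^2=\frac{(sL)^2}{nr}\qquad\text{and}\qquad b_2^2=\frac{(sL)^2}{nr}\Big(1+\sqrt{r/L}\Big),
\]
respectively. We write $b$ for whichever applies. Since $r\le s$, we always have $b^2\ge sL^2/n\ge\epsilon_n^2$.

\begin{theorem}[False coverage rate]\label{thm:fcr}
Assume A1--A3. Let $\cS$ be a non-empty $r$-rich set with $\max_k|S_k|\le s$, fixed or chosen from independent data. For each $k$, choose the weights by minimizing $\sum_{j\in S_k}\|V_j\|_2$ subject to \eqref{P1}, or subject to \eqref{P2} with $S=S_k$. For any $\eta\ge0$, the intervals
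\begin{equation}\label{eq:ci}
\tilde\beta_a\pm\big(z_{\alpha/2}\,\hat\sigma_k\|v_a\|_2+\eta/\sqrt n\big),\qquad a=(j,k)\in\cS,
\end{equation}
satisfy
\[
\FCR\le\alpha+C\min\{b^{2/3},\,b^2/\eta^2\}+C\epsilon_n.
\]
With high probability, their average length is at most
\[
(1+C\epsilon_n)\,\frac{2z_{\alpha/2}}{|\cS|}\sum_{(j,k)\in\cS}\sqrt{\frac{\Sigma_{k,k}\Theta_{j,j}}{n}}+\frac{2\eta}{\sqrt n}.
\]
\end{theorem}

If $b\to0$, the nominal intervals ($\eta=0$) are therefore asymptotically valid. For any $b$, we may use level $\alpha/2$ and let $\eta$ be a large multiple of $b$. This gives $\FCR\le\alpha$ with average length at most $C(1+b)/\sqrt n$.

We divide the proofs into three lemmas. They use Bernstein's inequality \citep[Theorem 2.8.1]{Ver} in the following form. If $(\zeta_i,\zeta_i')$, $i\le m$, are independent copies of a centered Gaussian pair with variances at most $\kappa$, then with probability at least $1-2e^{-u}$,
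\begin{equation}\label{eq:bern}
\Big|\sum_{i\le m}\zeta_i\zeta_i'-m\,\E\zeta_1\zeta_1'\Big|\le C(\sqrt{mu}+u).
\end{equation}
The first lemma is standard \citep{BRT}.

\begin{lemma}[Pilot estimator]\label{lem:pilot}
With high probability, for all $j$ and $k$,
\[
\|h_k\|_2+\|h_k\|_1/\sqrt s\le C\epsilon_n,\qquad |\hat\sigma_k^2-\sigma_k^2|\le C\big(\sqrt{L/n}+\epsilon_n^2\big),\qquad \|X_j\|_2^2\le2\kappa n.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:bern} with $u=4L$ and take a union bound. We get, w.h.p., the bound on $\|X_j\|_2$, the bound $|\|E_k\|_2^2/n-\sigma_k^2|\le C\sqrt{L/n}$, and $\|X^\top E\|_{\max}/n\le\lambda/2$. Let $h=h_k$ and let $T$ be the support of $B_{0,k}$. Comparing the objective at $\hat B_k$ and $B_{0,k}$ gives
\[
\|Xh\|_2^2/n\le\lambda\big(3\|h_T\|_1-\|h_{T^c}\|_1\big).
\]
Hence $\|h\|_1\le4\sqrt s\|h\|_2$ and $\|Xh\|_2^2/n\le3\lambda\sqrt s\|h\|_2$. By \citet[Theorem 1]{RWY}, with probability at least $1-Ce^{-cn}$, every $h\in\R^p$ satisfies
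\[
\|Xh\|_2/\sqrt n\ge\|h\|_2/(4\sqrt\kappa)-9\sqrt{\kappa\log(p)/n}\,\|h\|_1.
\]
For our $h$ the right side is at least $\|h\|_2/(8\sqrt\kappa)$ by A3. Thus $\|h\|_2\le C\epsilon_n$. Finally, $|\hat\sigma_k^2-\|E_k\|_2^2/n|\le\lambda\|h\|_1+\|Xh\|_2^2/n\le C\epsilon_n^2$.
\end{proof}

\begin{lemma}[Feasibility]\label{lem:feas}
Fix sets $S_1,\dots,S_q$ of size at most $s$. With high probability, \eqref{P1} and each program \eqref{P2} with $S=S_k\neq\emptyset$ have a solution with $n\|V_j\|_2^2\le(1+C\epsilon_n)\Theta_{j,j}$ for every column $j$.
\end{lemma}

\begin{proof}
For \eqref{P1}, take $V=X\Theta/n$. For unit vectors $g$ and $h$, both $g^\top(V^\top X-I_p)h$ and $g^\top(nV^\top V-\Theta)h$ are centered averages of the kind in \eqref{eq:bern}. For $t\le\min\{p,n/L\}$, take a $1/4$-net of the unit sphere in each $t$-dimensional coordinate subspace. These nets have at most $(9p)^t\le e^{2tL}$ points in total, and $\|M\|_{(t)}$ is at most twice the maximum of $|g^\top Mh|$ over them. Using \eqref{eq:bern} with $u=7tL$ and summing the failure probabilities, we obtain, w.h.p.\ for all such $t$,
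\[
\|V^\top X-I_p\|_{(t)}+\|nV^\top V-\Theta\|_{(t)}\le C\sqrt{tL/n}.
\]
This proves feasibility, and the case $t=1$ bounds the columns.

For \eqref{P2}, let $F$ have rows $\E[\bx_i\mid\bx_{i,S^c}]$ and let $Z$ have rows $\bx_{i,S}-\E[\bx_{i,S}\mid\bx_{i,S^c}]$. Then $X=ZI_S+F$, and $Z$ is independent of $F$. The rows of $Z$ have covariance $(\Theta_{S,S})^{-1}$, and those of $F$ have a covariance $\Psi\preceq\Phi$. Take $V=Z(Z^\top Z)^{-1}$. The net argument in dimension $|S|$ gives $\|Z^\top Z/n-(\Theta_{S,S})^{-1}\|_2\le C\epsilon_n$ with probability at least $1-2e^{-3L}$. On this event,
\[
nV^\top V=n(Z^\top Z)^{-1}\preceq(1+C\epsilon_n)\Theta_{S,S}\preceq2\kappa I.
\]
Next, $M=V^\top F=(Z^\top Z)^{-1/2}G$, where $G=(Z^\top Z)^{-1/2}Z^\top F$. The matrix $(Z^\top Z)^{-1/2}Z^\top$ has orthonormal rows, so $G$ has $|S|$ independent $\N(0,\Psi)$ rows. Therefore
\[
nM^\top M\preceq2\kappa G^\top G\preceq2\kappa^2|S|\,I_p+U,\qquad U=2\kappa\big(G^\top G-|S|\Psi\big).
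\]
By \eqref{eq:bern} with $m=|S|$ and $u=5L$, we have $\|U\|_{\max}\le C(\sqrt{|S|L}+L)$ with probability at least $1-2e^{-3L}$. A union bound over $k$ completes the proof.
\end{proof}

\begin{lemma}[Total bias]\label{lem:bias}
On the events of Lemmas~\ref{lem:pilot} and~\ref{lem:feas}, any feasible weights satisfy $c\le n\|v_a\|_2^2\le A$. Weights from \eqref{P1} satisfy $\|\Delta_k\|_{(s)}^2\le C(sL)^2/n$. For either program and $\cS$ as in Theorem~\ref{thm:fcr},
\begin{equation}\label{eq:msb}
\frac1{|\cS|}\sum_{a\in\cS}\Delta_a^2\le Cb^2.
\end{equation}
\end{lemma}

\begin{proof}
Both programs impose $n\|v_a\|_2^2\le A$, and by A3 both imply $|v_a^\top X_j-1|\le1/2$. Since $\|X_j\|_2^2\le2\kappa n$, we get $n\|v_a\|_2^2\ge1/(8\kappa)$.

For \eqref{P1}, sort the entries of $h=h_k$ by decreasing absolute value and cut them into blocks $T_1,T_2,\dots$ of size $s$. Then $\|h_{T_{i+1}}\|_2\le\|h_{T_i}\|_1/\sqrt s$, and so
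\[
\|\Delta_k\|_{(s)}\le\sqrt n\,\|V^\top X-I_p\|_{(s)}\sum_i\|h_{T_i}\|_2\le A\sqrt{sL}\,\big(\|h\|_2+\|h\|_1/\sqrt s\big)\le\frac{CsL}{\sqrt n}.
\]
For \eqref{P2}, using $|S_k|\le s$,
\[
\sum_{j\in S_k}\Delta_{j,k}^2=n\|Mh\|_2^2\le A|S_k|\,\|h\|_2^2+\|U\|_{\max}\|h\|_1^2\le C\frac{(sL)^2}n\Big(1+\sqrt{|S_k|/L}\Big).
\]
At most $|\cS|/r$ of the sets $S_k$ are non-empty, so $\sum_k\sqrt{|S_k|}\le|\cS|/\sqrt r$. Summing either bound over the non-empty sets gives \eqref{eq:msb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The law of $W$ follows because $E$ is independent of $X$. The bounds are those of Lemma~\ref{lem:bias}. If $N$ entries of $\Delta_k$ exceed $\eta$ in absolute value, then $\min\{N,s\}\eta^2\le C(sL)^2/n<s\eta^2$. Hence $N<s$ and $N\le C(sL)^2/(n\eta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fcr}]
Condition on $\cS$. Put $N_a=v_a^\top E_k/(\sigma_k\|v_a\|_2)$, with $N_a=0$ if $v_a=0$. Given $X$, it is standard normal whenever $v_a\ne0$. Let $t\ge0$ with $\eta+t>0$. On the events of the lemmas, if the interval for $a$ misses $\beta_a$, then
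\[
|\Delta_a|>\eta+t\qquad\text{or}\qquad|N_a|>z_{\alpha/2}-C\epsilon_n-Ct.
\]
By \eqref{eq:msb}, the first case occurs for a fraction at most $Cb^2/(\eta+t)^2$ of $\cS$. The second has probability at most $\alpha+C(\epsilon_n+t)$ for each $a$. The lemmas fail with probability at most $Ce^{-2L}\le C\epsilon_n$. Taking $t=b^{2/3}$, or $t=0$ if $\eta>0$, bounds the FCR. The bound on the length follows from Lemma~\ref{lem:pilot} by comparing the minimizer with the feasible point of Lemma~\ref{lem:feas}.
\end{proof}

Theorem~\ref{thm:few} bounds the number of exceptions over a whole column. It therefore also permits selection with the same data, once the level is adjusted as in \citet{BY}.

\begin{corollary}[Arbitrary selection]\label{cor:select}
In the setting of Theorem~\ref{thm:few}, let $\cS$ be any $r$-rich function of the data. Put $H=\sum_{i\le pq}1/i$. Use the intervals \eqref{eq:ci} with $\eta=\sqrt{b_1}$ and with $\alpha|\cS|/(pqH)$ in place of $\alpha$. Then $\FCR\le\alpha+Cb_1$. If all reported intervals exclude zero, the same bound holds for the false discovery rate.
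\end{corollary}

\begin{proof}
We may assume that $b_1$ is below a small constant. By Theorem~\ref{thm:few}, w.h.p.\ each column has at most $Cb_1r$ entries with $|\Delta_a|>\eta/2$. They form a fraction at most $Cb_1$ of $\cS$. The normal quantile in use is at most $C\sqrt L$. Replacing $\hat\sigma_k$ by $\sigma_k$ thus changes $\sqrt n$ times the half-length by at most $C\sqrt L\epsilon_n\le Cb_1\le\eta/2$. So any other miss implies $P_a\le u|\cS|$, where $P_a$ is the two-sided $p$-value of $N_a$ and $u=\alpha/(pqH)$. Whatever the dependence between $P_a$ and $\cS$,
\[
\E\frac{\mathbf 1\{P_a\le u|\cS|\}}{\max\{|\cS|,1\}}\le\E\frac{\mathbf 1\{P_a\le upq\}}{\lceil P_a/u\rceil}\le uH.
\]
Summing over all $pq$ entries gives $\alpha$. Finally, a false discovery whose interval excludes zero is a miss.
\end{proof}

\citet{SD} were unable to justify their de-biased intervals for $\Omega_0$. Regressing each response on all other variables gives intervals that are valid beyond the barrier.

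\begin{corollary}[Residual precision matrix]\label{cor:omega}
Assume A3. Suppose that $(\bx,\by)$ is centered Gaussian with covariance eigenvalues in $[\kappa^{-1},\kappa]$, and that the $k$th columns of $B_0\Omega_0$ and $\Omega_0$ together have at most $s$ non-zero entries for each $k$. Apply Theorem~\ref{thm:few} to the regression of $y_k$ on $(\bx,\by_{-k})$. Let $\tilde\theta_{k',k}$ be the de-biased coefficient of $y_{k'}$, let $v_{k',k}$ be its weight vector, and let $\hat\tau_k^2$ be the estimated error variance. Let $\cS$ be a fixed $r$-rich set of off-diagonal entries, with at most $s$ per column. Then the intervals
\[
-\tilde\theta_{k',k}/\hat\tau_k^2\pm z_{\alpha/2}\|v_{k',k}\|_2/\hat\tau_k
\]
for $\omega_{k',k}$ have $\FCR\le\alpha+C(b_1^2+L/r)^{1/3}+C\epsilon_n$.
\end{corollary}

\begin{proof}
Each regression satisfies A1 and A2. Its error variance is $1/\omega_{k,k}$, and the coefficient of $y_{k'}$ is $\theta_{k',k}=-\omega_{k',k}/\omega_{k,k}$, so that $\sum_{k'}\theta_{k',k}^2\le\kappa^4$. The lemmas hold for all $q$ regressions with probability at least $1-Ce^{-L}$. We have
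\[
\sqrt n\,\hat\tau_k^2\big(\tilde\theta_{k',k}/\hat\tau_k^2+\omega_{k',k}\big)=W_{k',k}+\Delta_{k',k}+\sqrt n\,(1-\hat\tau_k^2\omega_{k,k})\theta_{k',k}.
\]
By Lemma~\ref{lem:pilot}, the squares of the last term sum over $k'$ to at most $C(L+(sL)^2/n)$. After absorbing it into $\Delta$, inequality \eqref{eq:msb} holds with $b^2=b_1^2+L/r$. The proof of Theorem~\ref{thm:fcr} used only the marginal law of each $N_a$, so it applies unchanged.
\end{proof}

\subsection{Statistical and computational lower bounds}

In this subsection we assume A3, take an integer $1\le r\le s/2$, and suppose that $p\ge(qs)^3$. Let $\cS^\circ$ contain $r$ entries from each column, in $rq$ different rows. For a matrix $B^\circ$ supported in $\cS^\circ$, let $\P_0$ be the law of the data when $B_0=B^\circ$, $\Phi=I_p$ and $\Omega_0=I_q$. Call a procedure \emph{honest} if $\FCR\le\alpha$ for all parameters satisfying A1 and A2. It may select entries in any way. Let $Q(\tau)$ be the fraction of its reported intervals that belong to entries of $\cS^\circ$ and are shorter than $\tau$.

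\begin{theorem}[Minimax length]\label{thm:lower}
Every honest procedure has the following two properties.
\begin{enumerate}
\item[(a)] For every $B^\circ$, we have $\E_0Q(\tau_\star)\le2\alpha+p^{-1/12}$, where $\tau_\star=s\log p/(72n\sqrt r)$.
\item[(b)] For every $\tau>0$, there is a $B^\circ$ with $\E_0Q(\tau)\le\alpha+C\tau\sqrt n$.
\end{enumerate}
\end{theorem}

If also $\log n\lesssim\log p$, then $L\asymp\log p$. Theorems~\ref{thm:fcr} and~\ref{thm:lower} then show that the minimax average length of honest intervals for $\cS^\circ$ has order
\begin{equation}\label{eq:rate}
\frac1{\sqrt n}+\frac{s\log p}{n\sqrt r}.
\end{equation}
Part (a) holds however strong the signals are. The next result uses the low-degree framework \citep{Hop,KWB}, in which polynomials of roughly logarithmic degree stand in for polynomial-time tests.

\begin{theorem}[Low-degree hardness]\label{thm:lowdeg}
For an integer $1\le D\le n$, put
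\[
\tau_D^2=c\,\frac{s\log p}{nr}\min\Big\{1,\frac{s\log p}n\sqrt{\frac rD}\Big\}.
\]
For every $B^\circ$, there is a mixture $\P_1$ of laws satisfying A1 and A2 with the following properties.
\begin{enumerate}
\item[(a)] Every polynomial $f(X,Y)$ of degree at most $2D$ satisfies $|\E_1f-\E_0f|\le p^{-1/12}\sqrt{\operatorname{Var}_0f}$.
\item[(b)] From $B^\circ$ and the output of any honest procedure, one can compute in linear time a statistic $T\in[0,1]$ with $\E_0T-\E_1T\ge\E_0Q(\tau_D)-2\alpha$.
\end{enumerate}
\end{theorem}

Thus honest intervals for $\cS^\circ$ that are shorter than $\tau_D$ would solve a testing problem on which all polynomials of degree $2D$ fail. This is the customary evidence for computational hardness, and is not a proof of it.

The bound is attained when $D\asymp L\asymp\log p$ and $r\ge L$. Program \eqref{P2} gives squared length $C(1+b_2^2)/n$. The intervals $\hat\beta_a\pm C\epsilon_n/\sqrt r$ are also honest, by Lemma~\ref{lem:pilot} and Markov's inequality. The shorter of the two has length of order at most $n^{-1/2}+\tau_D$.

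\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:lowdeg}]
We adapt the construction of \citet{Ren} and \citet{CG}, spreading one hidden confounder over $r$ coefficients.

\emph{The alternatives.} Assign to each response its $r$ covariates in $\cS^\circ$ and a private block of $p'=\lfloor p/q\rfloor-r\ge p/(2q)$ further covariates. The $q$ resulting groups of variables are independent, with independently drawn parameters. Any unused covariates remain independent standard normals. We describe the group of response $k$.

Let $\bm u\in\R^r$ and $\bm w\in\R^{p'}$ be its two blocks of covariates, and let $e=y_k-\bx^\top B_k^\circ$. Put $g=\lfloor s/2\rfloor\ge s/3$ and $\mu^2=g\log p/(24n)$. Let $0<\rho\le\rho_\kappa:=\min\{1/2,1-1/\kappa\}$. Let $\xi\in\R^{p'}$ equal $g^{-1/2}$ on a uniformly random set of size $g$ and zero elsewhere. Let $\varepsilon\in\{-1,1\}^r$ be independent of $\xi$, and put $\nu=(\mu,\rho\varepsilon/\sqrt r)$. Given these parameters, let $(e,\bm u)$ and $\bm w$ be jointly Gaussian, each standard, with cross-covariance $\nu\xi^\top$. Checking covariances with $\bm u$ and $\bm w$ gives
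\[
\E[e\mid\bx]=\frac\mu{1-\rho^2}\Big(\xi^\top\bm w-\frac{\rho\,\varepsilon^\top\bm u}{\sqrt r}\Big),\qquad\operatorname{Var}(e\mid\bx)=1-\frac{\mu^2}{1-\rho^2}.
\]
The eigenvalues of $\Phi$ lie in $[1-\rho,1+\rho]$, and each column of the coefficient matrix has at most $r+g\le s$ non-zero entries. Since $\mu$ is small by A3, assumptions A1 and A2 hold. Every coefficient in $\cS^\circ$ differs from $\beta_a^\circ$ by at least $\mu\rho/\sqrt r$. Let $\P_1$ be the resulting mixture.

\emph{From intervals to a test.} Take $\tau\le\mu\rho/\sqrt r$. Let $T$ be the fraction of reported intervals that belong to $\cS^\circ$, are shorter than $\tau$, and contain $\beta_a^\circ$. Under $\P_0$ we have $T\ge Q(\tau)-\FCP$. Under each alternative all these intervals miss, so $T\le\FCP$. Hence
\begin{equation}\label{eq:test}
\E_0T-\E_1T\ge\E_0Q(\tau)-2\alpha.
\end{equation}

\emph{The likelihood ratio.} Let $H_d$ be the orthonormal Hermite polynomials. By Mehler's formula, one observation of one group has likelihood ratio
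\[
\sum_{d\ge0}\|\nu\|_2^d\,H_d\big(\nu^\top(e,\bm u)/\|\nu\|_2\big)\,H_d(\xi^\top\bm w).
\]
The $d$th term lies in the Hermite space of degree $2d$. For parameters $(\nu,\xi)$ and $(\nu',\xi')$, the inner product of the two $d$th terms in $L^2(\P_0)$ is $(\nu^\top\nu'\cdot\xi^\top\xi')^d$. Now multiply over the $n$ observations and average over the parameters. The part of degree $2d$ of the group's likelihood ratio has squared norm
\begin{equation}\label{eq:terms}
\binom{n+d-1}{d}\,\E(\nu^\top\nu')^d\;\E(J/g)^d,
\end{equation}
and there are no parts of odd degree. Here primes denote independent copies, and $J$ is the size of the intersection of the supports of $\xi$ and $\xi'$. The hypergeometric moment generating function is at most the binomial one \citep[Theorem 4]{Hoe}. Since $4n\mu^2/g=(\log p)/6$ and $(qs)^2\le p^{2/3}$,
\begin{equation}\label{eq:mgf}
\big(\E e^{4n\mu^2J/g}\big)^q\le\exp\big(qg^2p^{1/6}/p'\big)\le\exp\big(p^{-1/6}/2\big)\le1+p^{-1/6}.
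\end{equation}

\emph{Theorem~\ref{thm:lower}(a).} Take $\varepsilon=(1,\dots,1)$ and $\rho=\mu$, so that $\mu\rho/\sqrt r\ge\tau_\star$. The terms \eqref{eq:terms} sum to $\E(1-2\mu^2J/g)^{-n}\le\E e^{4n\mu^2J/g}$. By \eqref{eq:mgf}, the $\chi^2$ divergence of $\P_1$ from $\P_0$ is at most $p^{-1/6}$. So the left side of \eqref{eq:test} is at most $p^{-1/12}$.

\emph{Theorem~\ref{thm:lowdeg}.} Take $\varepsilon$ uniformly random and $\rho^2=\min\{\rho_\kappa^2,\mu^2\sqrt{r/D}\}$. Then \eqref{eq:test} gives (b). For $1\le d\le D$, Khintchine's inequality gives
\[
\big(\E|\nu^\top\nu'|^d\big)^{1/d}\le\mu^2+\rho^2\sqrt{d/r}\le2\mu^2.
\]
Also $\binom{n+d-1}d\le(2n)^d/d!$. The terms \eqref{eq:terms} with $d\le D$ therefore sum to at most $\E e^{4n\mu^2J/g}$. The projection of the full likelihood ratio onto polynomials of degree at most $2D$ has squared norm at most the product of these sums over the groups. By \eqref{eq:mgf} this is at most $1+p^{-1/6}$, and the constant term contributes $1$. The change of variables from $Y$ to $Y-XB^\circ$ preserves degrees, so Cauchy--Schwarz gives (a).

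\emph{Theorem~\ref{thm:lower}(b).} Draw the entries of $B^\circ$ on $\cS^\circ$ independently from $\N(0,1)$. Given the data and the other entries, $\beta_{j,k}^\circ$ is normal with variance $1/(1+\|X_j\|_2^2)$. An interval shorter than $\tau$ thus has posterior probability at most $\tau(1+\|X_j\|_2^2)^{1/2}$. Averaging over the prior gives
\[
\E Q(\tau)\le\alpha+\tau\,\E\max_j(1+\|X_j\|_2^2)^{1/2}\le\alpha+C\tau\sqrt n.\qedhere
\]
\end{proof}

\subsection{Comparison with known results}

\textbf{A single coefficient.} At $r=1$, the rate \eqref{eq:rate} is that of \citet{CG}. Our results show that their bias term cannot be present in many coordinates at once. Among $r$ coordinates, it is typically smaller by the factor $\sqrt r$.

\textbf{Entrywise de-biasing and estimation bounds.} The usual bias bound gives intervals of length $n^{-1/2}(1+sL/\sqrt n)$. The $\ell_2$ error of the pilot gives length $n^{-1/2}\sqrt{sL/r}$. Neither has order $n^{-1/2}$ for any $r\le s$ once $sL\gg\sqrt n$. For example, take $s=n^{3/5}$ and $r=n^{2/5}$, with $p$ and $q$ polynomial in $n$. Both bounds lose a factor $n^{1/10}$, while \eqref{P2} loses only a logarithmic factor and \eqref{P1} loses nothing.

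\textbf{Known design covariance.} \citet{JM18} reach $s=o(n/\log^2p)$ when $\Phi$ is known. For $r\asymp s$, Theorem~\ref{thm:fcr} reaches the same range on average with $\Phi$ unknown, and Theorem~\ref{thm:lower} shows that the second logarithm is then necessary.

\textbf{False discoveries and graphs.} The false discovery guarantee of \citet{JJ} requires $s=o(\sqrt n)$ unless $\Phi$ is known or $\Theta$ is sparse. Corollary~\ref{cor:select} removes this restriction when enough discoveries are made. The entrywise intervals for $\Omega_0$ of \citet{Chen} also require sparsity $o(\sqrt n)$, which Corollary~\ref{cor:omega} does not.

\section{Uncertainty quantification with short intervals}\label{sec:calib}

The intervals \eqref{eq:ci} make no use of the correlation between responses. We now use the de-biased estimates only to check other, shorter intervals. The tool is a deconvolution kernel \citep{SC}, which lets many noisy estimates reveal what fraction of the intervals is correct.

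Consider a sequence of problems in which $b\to0$, and let $R\to\infty$ be a lower limit on the number of reported entries. Set
\[
\gamma=\max\{b^2,1/R\},\qquad\delta=(\log(1/\gamma))^{-1/6},\qquad\Lambda=\delta^{-2},
\]
so that $\delta\to0$. For an interval $I$, let $I^t$ be its enlargement by $t/\sqrt n$ at both ends. Set aside a subsample $\cD_2$ of $m=\lceil\delta n\rceil$ observations, and call the rest $\cD_1$.

\begin{enumerate}
\item From $\cD_1$, compute $\hat B$ and $\hat\sigma_k$. By any method that uses only $\cD_1$ and external randomness, choose an $r$-rich set $\cS$ with $|\cS|\ge R$ and $\max_k|S_k|\le s$, or report nothing. Likewise construct at most $\gamma^{-1/2}$ \emph{candidates}, each a family $I=(I_a)_{a\in\cS}$ of bounded intervals.
\item From $\cD_2$, compute the weights of Theorem~\ref{thm:fcr}, with $m$ in place of $n$ and the same $L$. Use $\cD_2$ to form the estimates $\tilde\beta_a$. Put $\hat w_a=n\hat\sigma_k^2\|v_a\|_2^2$ and
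\begin{align*}
K_a(x)&=\frac1{2\pi}\int_{-\Lambda}^\Lambda\Big(1-\frac{|u|}\Lambda\Big)e^{\hat w_au^2/2}\cos(ux)\,du,\\
\hat F(I)&=1-\frac1{|\cS|}\sum_{a\in\cS}\int_{\sqrt nI_a^{2\delta}}K_a(x-\sqrt n\tilde\beta_a)\,dx.
\end{align*}
\item Among the candidates with $\hat F(I)\le\alpha+5\delta$, take one of smallest average length and report $I^{4\delta}$. If there is none, report the whole line for each entry.
\end{enumerate}

For example, $\cS$ may be the support of the mSSL estimate, and the candidates may be bootstrap or credible intervals at several nominal levels.

\begin{theorem}[Calibration]\label{thm:calib}
Suppose that $b\to0$ and $R\to\infty$. With probability tending to one, uniformly under A1--A3 and over all methods in Step 1, the following both hold.
\begin{enumerate}
\item[(a)] The reported intervals have $\FCP\le\alpha+10\delta$.
\item[(b)] Their average length is at most $8\delta/\sqrt n$ plus the smallest average length of any candidate whose true $\FCP$ is at most $\alpha$.
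\end{enumerate}
\end{theorem}

\begin{proof}
We have $sL/m\le\gamma/\delta\to0$. Hence Lemma~\ref{lem:pilot} applies to $\cD_1$, and Lemma~\ref{lem:feas} applies to $\cD_2$ given $\cS$. Condition on $\cD_1$, the external randomness and the covariates in $\cD_2$, and assume that the events of these lemmas hold. In \eqref{eq:decomp}, $\Delta$ is now constant and $W$ is centered Gaussian.

The squared constraints scale as $1/m$, so the proof of \eqref{eq:msb} gives $|\cS|^{-1}\sum_{a}\Delta_a^2\le Cb^2n/m\le C\gamma/\delta$. Eventually, at most a fraction $C\gamma/\delta^3\le\delta$ of $\cS$ has $|\Delta_a|>\delta$. For any coefficients $(t_a)_{a\in\cS}$, assumption A1 and the constraint on $V^\top V$ give
\begin{equation}\label{eq:cov}
\operatorname{Var}\Big(\sum_at_aW_a\Big)\le n\kappa\sum_k\Big\|\sum_{j\in S_k}t_{j,k}v_{j,k}\Big\|_2^2\le\frac C\delta\sum_at_a^2.
\end{equation}
With $w_a=\operatorname{Var}W_a$, we also have $\hat w_a\le C/\delta$ and $|\hat w_a-w_a|\le C\epsilon_n/\delta\le C\sqrt\gamma/\delta$.

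\emph{Fluctuation.} Fix a candidate, and let $f_a(y)=\int_{\sqrt nI_a^{2\delta}}K_a(x-y)\,dx$. Since $\delta^{-5}=(\log(1/\gamma))^{5/6}$,
\[
|f_a'|\le2\sup|K_a|\le\Lambda e^{C\delta^{-5}}=\gamma^{-o(1)}.
\]
The Gaussian Poincar\'e inequality and \eqref{eq:cov} give $\operatorname{Var}\hat F(I)\le\gamma^{-o(1)}/|\cS|\le\gamma^{1-o(1)}$. By Chebyshev's inequality, all the $\hat F(I)$ are within $\delta$ of their means, except with probability $\gamma^{1/2-o(1)}$.

\emph{Mean.} Setting $\hat w_a=0$ in $K_a$ gives the Fej\'er kernel $K(x)=(1-\cos\Lambda x)/(\pi\Lambda x^2)$. It is a probability density with mass at most $4/(\pi\Lambda\delta)\le2\delta$ outside $[-\delta,\delta]$. Put
\[
\psi_a=\int_{\sqrt nI_a^{2\delta}}K(x-\sqrt n\beta_a-\Delta_a)\,dx\in[0,1].
\]
Averaging over $W_a$ multiplies the cosine of frequency $u$ by $e^{-w_au^2/2}$. The integral of such a cosine over any interval is at most $2/|u|$ in absolute value. Hence, eventually,
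\[
\big|\E f_a(\sqrt n\tilde\beta_a)-\psi_a\big|\le\frac1{2\pi}\int_{-\Lambda}^\Lambda\frac2{|u|}\,\big|e^{(\hat w_a-w_a)u^2/2}-1\big|\,du\le|\hat w_a-w_a|\Lambda^2\le\delta.
\]
Suppose that $|\Delta_a|\le\delta$. Then $\beta_a\in I_a$ implies $\psi_a\ge1-2\delta$, and $\beta_a\notin I_a^{4\delta}$ implies $\psi_a\le2\delta$.

Adding the errors, we find that with probability tending to one every candidate satisfies
\[
\FCP(I^{4\delta})-5\delta\le\hat F(I)\le\FCP(I)+5\delta.
\]
The left inequality gives (a). By the right inequality, every candidate with $\FCP\le\alpha$ passes Step 3, which gives (b).
\end{proof}

We apply this to the seemingly unrelated regressions estimator of \citet{Zel}. Let $\cS_0$ be the support of $B_0$. An oracle that knows $\cS_0$ and $\Omega_0$ has information matrix $\cI=(\Omega_0\otimes X^\top X)_{\cS_0,\cS_0}$, and its intervals have average length
\[
\ell_{\mathrm{or}}=\frac{2z_{\alpha/2}}{|\cS_0|}\sum_{a\in\cS_0}\sqrt{(\cI^{-1})_{a,a}}.
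\]
In Step 1, compute a positive definite $\hat\Omega$ from $o(n)$ observations in $\cD_1$. On the other observations in $\cD_1$, fit generalized least squares with support $\cS$ and weight matrix $\hat\Omega$. As candidates, take its nominal intervals with widths multiplied by $1+l/N$, for $l=1,\dots,N$ and $N=\lfloor\gamma^{-1/2}\rfloor$.

\begin{corollary}[Oracle length]\label{cor:oracle}
If $b\to0$ and $R\to\infty$, this procedure has $\FCR\le\alpha+o(1)$ uniformly under A1--A3. Along any sequence of parameters for which Step 1 returns $\cS=\cS_0$ with probability tending to one and $\|\hat\Omega-\Omega_0\|_2\to0$ in probability, its average length is at most $(1+o_P(1))\ell_{\mathrm{or}}$.
\end{corollary}

\begin{proof}
Validity is Theorem~\ref{thm:calib}(a). For the length, it suffices to study the fit on the fixed support $\cS_0$. The information matrix from any set of observations lies between $\kappa^{-1}$ and $\kappa$ times a block-diagonal matrix, whose blocks are the Gram matrices of each response's active covariates. By \eqref{eq:bern} and the net argument, w.h.p.\ the eigenvalues of $\cI$ lie in $[cn,Cn]$, and the $n'=o(n)$ unused observations contribute a matrix of norm at most $C(n'+s+L)=o(n)$.

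Both $\hat\Omega$ and $\hat\Omega\Sigma\hat\Omega$ lie between $(1\mp o_P(1))\Omega_0$. Given $X$ and $\hat\Omega$, the fit is Gaussian and unbiased. By the sandwich formula, its true and nominal covariance matrices both lie between $(1\mp o_P(1))\cI^{-1}$. In particular, its correlation matrix $\Gamma$ has $\|\Gamma\|_2\le C$ with probability tending to one.

Fix $t\in(0,1/2)$ and a candidate with $l/N\in[t,2t]$. With probability tending to one, each of its intervals has conditional probability at most $\alpha'$ of missing, for some $\alpha'<\alpha$ that depends only on $t$ and $\alpha$. Functions of two jointly Gaussian variables have correlation no larger in absolute value than the variables themselves \citep{Geb}. So the conditional variance of this candidate's FCP is at most
\[
|\cS_0|^{-2}\sum_{a,a'}|\Gamma_{a,a'}|\le\|\Gamma\|_F/|\cS_0|\le C/\sqrt R.
\]
Its FCP is therefore at most $\alpha$ with probability tending to one. Since $\ell_{\mathrm{or}}\ge c/\sqrt n$, Theorem~\ref{thm:calib}(b) bounds the reported average length by $(1+2t+o_P(1))\ell_{\mathrm{or}}$. Let $t\to0$.
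\end{proof}

Support recovery affects only the length here, and validity holds when it fails. To see the size of the gain, take $\Phi=I_p$ and the AR(1) errors $\Sigma_{k,k'}=0.7^{|k-k'|}$ used by \citet{SD}. If a covariate affects an interior response but neither of its neighbors, the population oracle variance is $1/(n\omega_{k,k})$. The corresponding interval has about $0.59$ times the de-biased length.

\section{Discussion}\label{sec:discussion}

The square-root barrier limits inference on a small number of coefficients, about $(sL)^2/n$ per response. When many more effects than this are reported, nominal de-biased intervals are valid on average. They can also certify much shorter intervals, which supplies a frequentist guarantee for calibrated versions of the bootstrap intervals that \citet{SD} recommended. We make no claim about the coverage of uncalibrated bootstrap or credible intervals.

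Our results have several limitations. Program \eqref{P1} is not practical, and the optimality of \eqref{P2} among efficient methods rests on the low-degree heuristic. The lower bounds require $p\ge(qs)^3$. Gaussian covariates enter the upper bounds only through Lemmas~\ref{lem:pilot} and~\ref{lem:feas}, but we have not proved these lemmas for other designs. The errors in Theorem~\ref{thm:calib} vanish only logarithmically, and we have not studied its behavior in finite samples.

It would be interesting to know whether averaging over responses can replace averaging over covariates. Our lower bound gives each response its own covariates. It leaves open what happens when a single covariate is reported for a very large number of responses.

\end{document}
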